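# Exact Minimax Risk of Distributional Model Extraction under Top-$K$ Censored API Access

Claude

*Autonomous unpublished manuscript*

## Abstract

A top-$K$ API shows the $K$ largest logits of a language model and hides the other $M=V-K$. Nie et al. (2026) computed the total-variation diameter $U_K$ of the compatible next-token distributions. They found the minimax KL risk to first order as $U_K\to0$ and left the finite case open. We determine the minimax risk exactly, in both KL and total variation, for every observation and vocabulary size. The KL risk lies within $1/(8\kappa^2)$ of
$$W\!\left(\frac{U_K}{e(1-U_K)}\right),$$
where $W$ is the Lambert function and $\kappa\ge K$ is the ratio of the total revealed probability to the smallest revealed probability. We extend the solution to arbitrary interval constraints on logits and to adaptive autoregressive queries. If the attacker may also sample $n$ tokens, the risk is $w=W(M/(e(\kappa+n)))$, both up to a constant factor and up to an additive $2/w$. In this sense one top-$K$ response is worth $\kappa$ samples.

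## 1 Introduction

Providers of language models commonly release a few leading scores per position and withhold the rest. An attacker who wants the whole next-token distribution must fill in the missing scores. How accurately can this be done, and by what rule?

Nie et al. (2026) posed this as a partial identification problem. They computed the diameter $U_K$ of the identified set and proved that the minimax KL risk satisfies
$$R_{\rm bin}(U_K)\le R_K^*\le U_K/e+O(U_K^2),$$
where $R_{\rm bin}$ is a two-point bound that never exceeds $\log2$. The two sides agree to first order at zero. Their measured values of $U_K$, however, average above $0.8$, and at $U_K=0.91$ their bounds leave the interval $[0.541,1.309]$. They list the exact finite-$U_K$ risk and adaptive composition as open problems.

**This paper.** We solve the first problem in their model. At $U_K=0.91$ and their vocabulary size, the answer is $1.163$ nats. We solve the second for teachers with no assumed structure linking different prefixes. We also quantify how sampled tokens reduce the risk.

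**Contributions.**

1. **Exact TV risk** (§3). A diameter determines the minimax risk only within a factor of two. We compute the risk itself.
2. **Exact KL risk** (§4.1). Our main result, Theorem 4, gives $R_K^*$ and an optimal estimator for all parameters. The estimator places every hidden logit at one explicit distance below the censoring threshold.
3. **Arbitrary logit intervals** (§4.2). We obtain the KL risk under any interval constraints, with an explicit quadratic error term. This covers reference-aware attackers at every level of ambiguity.
4. **Adaptive and generation access** (§5). An exact recursion gives the sequence-level risk under unlimited adaptive queries. For adaptively allocated samples we prove matching non-asymptotic bounds.

The worst-case cost of censoring is thus much larger than the two-point bound indicates. It grows like $\log\frac1{1-U_K}$ as $U_K\to1$.

## 2 Related Work

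**Extraction from censored logits.** Carlini et al. (2024) and Finlayson et al. (2024) use the low rank of the output layer to extract information from APIs. Khanbayov and Kurban (2026) show that renormalized top-$K$ distillation exerts no control on tail mass. They also measure the value of $K$ at which a known output layer identifies the teacher. The closest work is Nie et al. (2026), from which we take the access model, the reference-aware constraint and the uniform-tail estimators. Our closed-form upper bound is their upper envelope with an optimized tail mass. The exact value and the matching lower bounds require adversaries beyond their two endpoints.

**Minimax redundancy.** The KL radius of a family is a channel capacity (see van Erven and Harremoës, 2014), and our lower bounds use the elementary half of this duality. The sets in §4.2 are normalized intervals of measures (DeRobertis and Hartigan, 1981). The gap between $x\log x$ and its chord, which governs our formula, also governs the peak-limited Poisson channel (Kabanov, 1978; Davis, 1980). Our problem has an unknown normalizer in addition. We handle it by the linearization of Dinkelbach (1967) and the balanced rounding of Deville and Tillé (2004).

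**Distribution estimation in KL.** Without side information, Braess and Sauer (2004) found the asymptotic risk for a fixed alphabet. Paninski (2004) gave asymptotically tight bounds for sparse data, using a pseudocount of the same scale as ours. Mourtada (2026) gives recent non-asymptotic results. Balasundaram and Thangaraj (2026) study other forms of side information under squared loss. Our random-subset prior is the uniform input to the coupon-collector channel (see Gorle and Weissman, 2026). We determine how samples combine with a top-$K$ response.

**Sequential problems.** Backward induction over product uncertainty sets is standard in robust control (Iyengar, 2005; Nilim and El Ghaoui, 2005). Our contribution in §5.1 is to solve the one-step problem inside that induction.

## 3 The Identified Set and Its TV Radius

### 3.1 Observation Model

The teacher has logits $z\in\mathbb R^V$ and distribution $p=\operatorname{softmax}(z)$. The API returns the set $A$ of the $K$ largest logits, together with their values up to a common shift. Let $\tau$ be the smallest revealed logit, and put
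$$M=V-K\ge1,\qquad \kappa=\sum_{v\in A}e^{z_v-\tau}\ge K,\qquad \alpha_v=e^{z_v-\tau}/\kappa\quad(v\in A).$$
We call $A$ the head and its complement the tail. Logarithms are natural, $0\log0=0$, and $|y|$ is the sum of the coordinates of $y$.

Tail logits are constrained only to be at most $\tau$. The closed identified set is therefore
$$\bar{\mathcal S}_K=\left\{p(y)=\frac{(\kappa\alpha,\;y)}{\kappa+|y|}:\ y\in[0,1]^M\right\}.$$
Equivalently, $p$ has head $p_0\alpha$ for some $p_0$, and $\kappa p_u\le p_0$ for each tail token $u$. As in Nie et al., all members of the closed set are regarded as giving the same response. Their diameter is $U_K=M/(\kappa+M)$. We study
$$T_K^*=\inf_q\sup_{p\in\bar{\mathcal S}_K}\operatorname{TV}(p,q),\qquad R_K^*=\inf_q\sup_{p\in\bar{\mathcal S}_K}\operatorname{KL}(p\|q).$$

### 3.2 Vertex Representation

For a subset $S$ of the tail, let $p^S=p(\mathbf 1_S)$. If $|S|=j$, its tail mass is $t_j=j/(\kappa+j)$.

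**Lemma 1 (Reduction).** In both problems it suffices to consider the teachers $p^S$ and the estimators $q=((1-s)\alpha,(s/M)\mathbf 1)$ with $0\le s\le1$.

*Proof.* If $Y\in\{0,1\}^M$ is random with mean $y$, then $p(y)=\mathbb E[(\kappa+|Y|)p(Y)]/(\kappa+|y|)$. Every teacher is thus a mixture of the $p^S$, and both losses are convex in $p$.

The Markov kernel that redraws head tokens from $\alpha$ and leaves tail tokens unchanged fixes every teacher. By data processing, applying it to $q$ cannot increase either loss. Finally, the worst-case loss is convex in $q$ and invariant under tail permutations, so we may average $q$ over those permutations. ∎

### 3.3 Exact TV Risk

**Theorem 2 (Minimax TV risk).**
$$T_K^*=\max_{1\le j\le M}\frac{jM}{(\kappa+j)(M+j)}.$$
If $U_K\le1/2$, this equals $U_K/2$. Otherwise,
$$0\le\frac{U_K}{1+2\sqrt{U_K(1-U_K)}}-T_K^*\le M^{-3/2}.$$

*Proof.* For $q$ as in Lemma 1 and $|S|=j$,
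$$\operatorname{TV}(p^S,q)=(s-t_j)_++(t_j-sj/M)_+.$$
This equals $s$ at $j=0$, and it is at most $s$ whenever the first term is positive. The worst-case loss is therefore $\max\{s,\max_j(t_j-sj/M)\}$. The first entry increases in $s$ and the second does not. They meet at $s=\max_j t_j/(1+j/M)$, which proves the formula.

The $j$th term equals $M/(\kappa+M+j+\kappa M/j)$. If $\kappa\ge M$, it is largest at $j=M$. Otherwise put $j_0=\sqrt{\kappa M}$ and write the denominator as $(\sqrt\kappa+\sqrt M)^2+(j-j_0)^2/j$. The last summand is nonnegative, and it is at most $M^{-1/2}$ for $j=\lceil j_0\rceil$. Both inequalities follow. ∎

### 3.4 Normalized Access

**Proposition 3 (KL risk with a known normalizer).** Suppose the API also reveals the tail mass $t>0$, and hence the cap $c=(1-t)/\kappa$. Write $t=kc+r$ with $k$ an integer and $0\le r<c$. The minimax KL risk is
$$t\log(Mc/t)-r\log(c/r).$$

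*Proof.* The extreme tails are the permutations of $(c,\dots,c,r,0,\dots,0)$. The average $\bar p$ of the extreme teachers has a uniform tail, and each of them is at the stated divergence from $\bar p$. Convexity gives the upper bound. Their average divergence from $q$ is minimized at $q=\bar p$, which gives the lower bound. ∎

## 4 Exact Minimax Recovery and Reference-Aware Extension

### 4.1 Exact KL Risk

Let $W$ be the inverse of $w\mapsto we^w$ on $[0,\infty)$, and define
$$\omega(N)=W\!\left(\frac M{eN}\right).\qquad\text{Thus } w=\omega(N)\iff Me^{-1-w}=Nw.\tag{1}$$
Let $q^\theta$ be the distribution obtained by setting every hidden logit to $\tau-\theta$. Put
$$\theta_j=\frac{(\kappa+j)(\kappa+j+1)}{\kappa}\log\left(1+\frac1{\kappa+j}\right)\quad(0\le j<M),\qquad\theta_M=\infty.$$

**Theorem 4 (Minimax KL risk).** Let $J$ be the least $j\in\{1,\dots,M\}$ with $\theta_j\ge\log(M/j)$, and let $\theta^*=\max\{\theta_{J-1},\log(M/J)\}$. Then $q^{\theta^*}$ is minimax, and
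$$R_K^*=\log\frac{\kappa+Me^{-\theta^*}}{\kappa+J}+\frac{J\theta^*}{\kappa+J}.\tag{2}$$
Moreover, with $w=\omega(\kappa)=W\big(U_K/(e(1-U_K))\big)$,
$$w-\frac1{8\kappa^2}\le R_K^*\le w.\tag{3}$$
The estimator $q^{1+w}$ has risk at most $w$, and $R_K^*=w$ whenever $\kappa w$ is an integer.

*Proof sketch (full proof in Appendix A.2).* By Lemma 1 we minimize the maximum of $M+1$ convex functions of $\theta$, one for each support size. Consecutive functions cross at the increasing points $\theta_j$, and this locates the minimum. The hardest teachers put about $\kappa w$ unknown tokens at the threshold and give the rest of the tail no mass.

The risk is unbounded as $U_K\to1$, since
$$w=\log\tfrac1{1-U_K}-\log\log\tfrac1{1-U_K}-1+o(1).$$
As $U_K\to0$, we have $w=U_K/e+(e^{-1}-e^{-2})U_K^2+O(U_K^3)$. The quadratic coefficient is twice that of $R_{\rm bin}$.

**Corollary 5 (Critical $K$).** KL risk at most $\delta$ is achievable if $U_K/(1-U_K)\le\delta e^{1+\delta}$. It is achievable only if the same inequality holds with $\delta+1/(8\kappa^2)$ in place of $\delta$.

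*Proof.* Invert (3). ∎

### 4.2 Reference-Aware Risk

A reference model gives each token its own constraint, which removes the symmetry behind Lemma 1. We treat arbitrary intervals, and we include a linear cost for use in §5.1.

Let $a,b\in\mathbb R^V$ satisfy $0\le a_v\le b_v$, $b_v>0$ and $|a|>0$. Put $\mathcal B=\prod_v[a_v,b_v]$ and $\Delta=\max_v(b_v-a_v)$. For $\gamma\in\mathbb R^V$, define
$$R(\gamma)=\inf_q\ \sup_{p=y/|y|,\ y\in\mathcal B}\big\{\operatorname{KL}(p\|q)+\langle\gamma,p\rangle\big\}.$$
Let $\chi_v$ be the affine function on $[a_v,b_v]$ that agrees with $x\log x$ at the endpoints.

**Theorem 6 (Interval constraints).** Let
$$\Lambda=\max_{x\in\mathcal B}\frac1{|x|}\sum_v\big(\chi_v(x_v)-x_v\log x_v+\gamma_vx_v\big).$$
Then
$$\Lambda-\frac{\Delta^2}{8|a|^2}\le R(\gamma)\le\Lambda.$$
If $x$ is a maximizer, the estimator $x/|x|$ guarantees the upper bound.

*Proof sketch (full proof in Appendix A.1).* The optimality conditions for $x$ separate over tokens, and their sum gives the upper bound. For the lower bound, we round $x$ to a random vertex of $\mathcal B$ whose total weight is nearly constant.

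The error term does not grow with the vocabulary. The value $\Lambda$ is the root of the scalar equation
$$\sum_v\ \max_{a_v\le x\le b_v}\{\chi_v(x)-x\log x+(\gamma_v-\Lambda)x\}=0.$$

Suppose now that the head weights are fixed at $\kappa\alpha$ and the tail intervals are $[0,b_u]$ with $b_u\le1$. The function $x\log(b_u/x)+\lambda x$ is maximized on $[0,b_u]$ at $x=b_u\min\{1,e^{\lambda-1}\}$. Its maximum is $b_u\psi(\lambda)$, where
$$\psi(\lambda)=\begin{cases}e^{\lambda-1},&\lambda\le1,\\ \lambda,&\lambda\ge1.\end{cases}$$
Hence $\Lambda$ is the unique solution of
$$\kappa\Big(\Lambda-\sum_{v\in A}\alpha_v\gamma_v\Big)=\sum_{u\notin A}b_u\,\psi(\gamma_u-\Lambda),\tag{4}$$
and the error in Theorem 6 is at most $1/(8\kappa^2)$.

**Corollary 7 (Reference-aware KL risk).** Suppose the hidden logits satisfy $z_u\le\min\{\tau,z_{\rm ref}(u)+\rho\}$, with $z_{\rm ref}$ and $\rho$ known. Put
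$$b_u=\min\{1,e^{z_{\rm ref}(u)+\rho-\tau}\},\qquad U_R=\frac{\sum_{u\notin A} b_u}{\kappa+\sum_{u\notin A}b_u},\qquad w_R=W\!\left(\frac{U_R}{e(1-U_R)}\right).$$
The minimax KL risk lies in $[w_R-1/(8\kappa^2),\,w_R]$. Placing each hidden logit $1+w_R$ below its own ceiling gives risk at most $w_R$.

*Proof.* At $\gamma=0$ we have $\Lambda\ge0$, so (4) reads $\kappa\Lambda=e^{-1-\Lambda}\sum_{u\notin A}b_u$. ∎

## 5 Adaptive Queries and Generation Access

### 5.1 Autoregressive Top-$K$ Queries

Fix a horizon $H$ and a top-$K$ response at every prefix $h$ of length less than $H$. Write $A_h,\alpha_h,\kappa_h,\bar{\mathcal S}_h$ for the associated objects. A compatible teacher chooses any conditional distribution $p_h\in\bar{\mathcal S}_h$ at each prefix, and so defines a law $P$ on $[V]^H$.

The attacker may be randomized and may query any prefixes, adaptively and without limit. It then outputs a law $Q$ on $[V]^H$. Let $R^{\rm seq}$ be the minimax value of $\mathbb E\operatorname{KL}(P\|Q)$ over compatible teachers.

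**Theorem 8 (Adaptive composition).** Set $R_h=\Lambda_h=0$ on sequences of length $H$. For shorter prefixes, define them recursively by
$$R_h=\min_q\max_{p\in\bar{\mathcal S}_h}\Big\{\operatorname{KL}(p\|q)+\sum_vp_vR_{hv}\Big\},$$
$$\kappa_h\Big(\Lambda_h-\sum_{v\in A_h}\alpha_{h,v}\Lambda_{hv}\Big)=\sum_{u\notin A_h}\psi(\Lambda_{hu}-\Lambda_h).$$
Then $R^{\rm seq}=R_\varnothing$, and
$$\Lambda_\varnothing-\frac{H}{8\min_h\kappa_h^2}\le R^{\rm seq}\le\Lambda_\varnothing.$$
The upper bound is guaranteed by giving hidden token $u$ at prefix $h$ the logit $\tau_h-(1+\Lambda_h-\Lambda_{hu})_+$. If $\kappa_h$ depends only on the length of $h$, then $R^{\rm seq}$ is exactly the sum of the $H$ values given by (2).

The proof is in Appendix A.3. The estimator gives more mass to hidden tokens whose continuations are harder to recover.

### 5.2 Top-$K$ Responses with Sampled Tokens

Consider $m$ prompts with weights $\mu_i>0$ summing to one. The attacker knows their top-$K$ responses, which have parameters $\kappa_i$. The teachers $p_i$ range independently over the corresponding identified sets.

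The attacker makes $n$ further calls. In each call it adaptively selects a prompt $i$ and receives a fresh token drawn from $p_i$. Let $R_n^{\rm gen}$ be the minimax value of $\mathbb E\sum_i\mu_i\operatorname{KL}(p_i\|q_i)$ over randomized attackers. Define
$$\Phi_n=\min\Big\{\sum_i\mu_i\,\omega(\kappa_i+n_i):\ n_i\in[0,\infty),\ \sum_in_i=n\Big\},\tag{5}$$
and let $w_i=\omega(\kappa_i+n_i)$ at a minimizer.

**Theorem 9 (Generation access).** For all $M\ge2$ and all integers $n\ge0$,
$$\frac{\Phi_n}6\le R_n^{\rm gen}\le4\Phi_n\qquad\text{and}\qquad|R_n^{\rm gen}-\Phi_n|\le\sum_i\mu_i\min\Big\{3w_i,\frac2{w_i}\Big\}.$$
The upper bounds use a non-adaptive allocation of calls. The lower bounds hold even if the logit of each sampled token is revealed.

*Proof sketch (full proof in Appendices A.4 and A.5).* For the upper bounds, we combine the sample counts with the estimator $q^{1+w}$ of Theorem 4, with $\kappa_i+n_i$ in place of $\kappa_i$. For the lower bounds, a prior with random tail support gives a bound that is affine in the expected number of calls to each prompt. We compare it with the tangent to $\omega$ at the optimal allocation.

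For one prompt, the theorem gives
$$R_n^{\rm gen}=\log\frac M{\kappa+n}-\log\log\frac M{\kappa+n}-1+o(1)\qquad\text{as }\frac M{\kappa+n}\to\infty,$$
uniformly in the ratio of $n$ to $\kappa$. For a tolerance $\delta\le1$, it is necessary and sufficient, up to absolute constants, that $\kappa+n$ be at least $M/\delta$.

## 6 Numerical Comparison

Table 1 evaluates Theorems 2 and 4 at $V=151{,}936$ and $K=20$, the setting of Nie et al. In every row the closed forms are within $2\times10^{-8}$ of the exact risks.

**Table 1.** Earlier KL bounds (the values $R_{\rm bin}$ and $G_{\max}$ tabulated by Nie et al.) and the minimax risks.

| $U_K$ | Earlier lower bound | Earlier upper bound | $R_K^*$ | $T_K^*$ |
|---|---|---|---|---|
| 0.10 | 0.038 | 0.040 | **0.039** | 0.050 |
| 0.50 | 0.223 | 0.294 | **0.278** | 0.250 |
| 0.70 | 0.349 | 0.559 | **0.514** | 0.365 |
| 0.81 | 0.437 | 0.825 | **0.745** | 0.454 |
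| 0.91 | 0.541 | 1.309 | **1.163** | 0.579 |
| 0.98 | 0.644 | 2.416 | **2.134** | 0.766 |

Their reported mean at $K=20$ is $U_K=0.908$. At that value the minimax KL risk is more than twice the previously certified bound.

## 7 Conclusion

The minimax KL and TV risks of one top-$K$ observation are given exactly by Theorems 4 and 2. The Lambert-function formula for the KL risk also describes reference-aware attackers and, with $\kappa$ replaced by $\kappa+n$, attackers who can sample. Unlimited adaptive top-$K$ queries leave a sequence-level risk that accumulates along the prefix tree.

**Limitations.** The risks are worst cases over teachers with no structure shared between prefixes, and a known low-rank output layer can reduce them. The attacker in Theorem 8 reads the whole prefix tree. Theorem 9 concerns next-token samples at fixed prompts, and we do not claim that its constants are sharp.

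## References

- H. Balasundaram and A. Thangaraj (2026). Distribution estimation with side information. arXiv:2601.08535.
- D. Braess and T. Sauer (2004). Bernstein polynomials and learning theory. *J. Approx. Theory* 128.
- N. Carlini et al. (2024). Stealing part of a production language model. *ICML*.
- M. H. A. Davis (1980). Capacity and cutoff rate for Poisson-type channels. *IEEE Trans. Inform. Theory* 26.
- L. DeRobertis and J. A. Hartigan (1981). Bayesian inference using intervals of measures. *Ann. Statist.* 9.
- J.-C. Deville and Y. Tillé (2004). Efficient balanced sampling: the cube method. *Biometrika* 91.
- W. Dinkelbach (1967). On nonlinear fractional programming. *Management Sci.* 13.
- T. van Erven and P. Harremoës (2014). Rényi divergence and Kullback–Leibler divergence. *IEEE Trans. Inform. Theory* 60.
- M. Finlayson, X. Ren and S. Swayamdipta (2024). Logits of API-protected LLMs leak proprietary information. arXiv:2403.09539.
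- A. Gorle and T. Weissman (2026). Information, estimation, and prediction for discrete memoryless channels via Poissonization. arXiv:2610.27737.
- G. Iyengar (2005). Robust dynamic programming. *Math. Oper. Res.* 30.
- Yu. M. Kabanov (1978). The capacity of a channel of the Poisson type. *Theory Probab. Appl.* 23.
- R. Khanbayov and H. Kurban (2026). The gradient that top-$k$ distillation never computes. arXiv:2610.15589.
- J. Mourtada (2026). Estimation of discrete distributions in relative entropy, and the deviations of the missing mass. *Math. Stat. Learn.* 9; arXiv:2504.21787.
- W. Nie, Z. Zhu, J. Wu, B. Luo, H. Zheng and J.-S. R. Jang (2026). Identified-set geometry of distributional model extraction under top-$K$ censored API access. arXiv:2605.10407.
- A. Nilim and L. El Ghaoui (2005). Robust control of Markov decision processes with uncertain transition matrices. *Oper. Res.* 53.
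- L. Paninski (2004). Variational minimax estimation of discrete distributions under KL loss. *NIPS* 17.

## Appendix A: Full Proofs

### A.1 Proof of Theorem 6

Let $x$ be a maximizer, and put
$$f_v(y)=\chi_v(y)-y\log y+(\gamma_v-\Lambda)y.$$
Then $\sum_vf_v(y_v)\le0$ on $\mathcal B$, with equality at $x$. So each $x_v$ maximizes $f_v$ on $[a_v,b_v]$. Also $x_v>0$, because $f_v'(0+)=+\infty$ when $a_v=0$.

**Upper bound.** Let $y\in\mathcal B$. Optimality gives $f_v(x_v)+f_v'(x_v)(y_v-x_v)\le f_v(x_v)$, that is,
$$\chi_v(y_v)-y_v\log x_v-y_v+x_v+(\gamma_v-\Lambda)y_v\le f_v(x_v).$$
When $a_v=b_v$, this last inequality holds trivially. Using $y_v\log y_v\le\chi_v(y_v)$ and summing over $v$,
$$\sum_vy_v\log\frac{y_v}{x_v}+\langle\gamma,y\rangle\le\Lambda|y|+|y|-|x|.$$
For $p=y/|y|$ and $q=x/|x|$, it follows that
$$\operatorname{KL}(p\|q)+\langle\gamma,p\rangle\le\Lambda+1-\frac{|x|}{|y|}+\log\frac{|x|}{|y|}\le\Lambda.$$

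**Lower bound.** Write $x$ as the mean of a random extreme point of the polytope $\{y\in\mathcal B:|y|=|x|\}$. An extreme point has at most one coordinate strictly inside its interval, since two such coordinates could be moved in opposite directions. Round that coordinate to an endpoint without bias. The result is a random vertex $Y$ of $\mathcal B$ with
$$\mathbb EY=x,\qquad\operatorname{Var}|Y|\le\Delta^2/4,\qquad\mathbb E[Y_v\log Y_v]=\chi_v(x_v).$$

Fix $q$ of full support, since any other $q$ has infinite risk. Average the objective at $p=Y/|Y|$ with the weights $|Y|/|x|$, which have mean one. The supremum is at least
$$\frac1{|x|}\Big(\sum_v\chi_v(x_v)-\sum_vx_v\log q_v+\langle\gamma,x\rangle-\mathbb E\big[|Y|\log|Y|\big]\Big).$$
By Gibbs' inequality this is smallest at $q=x/|x|$, where it equals
$$\Lambda-\frac{\mathbb E[|Y|\log|Y|]-|x|\log|x|}{|x|}.$$
The second derivative of $r\log r$ is at most $1/|a|$ for $r\ge|a|$. By Taylor's theorem, the numerator is at most $\operatorname{Var}|Y|/(2|a|)\le\Delta^2/(8|a|)$. Since $|x|\ge|a|$, the bound follows. ∎

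### A.2 Proof of Theorem 4

**Exact value.** In Lemma 1, the choices $s=0$ and $s=1$ have infinite KL risk. The remaining estimators are the $q^\theta$ with $\theta\in\mathbb R$. For $|S|=j$,
$$\operatorname{KL}(p^S\|q^\theta)=F_j(\theta):=\log\frac{\kappa+Me^{-\theta}}{\kappa+j}+t_j\theta.$$
Thus $R_K^*=\inf_\theta\max_{0\le j\le M}F_j(\theta)$.

The number $\theta_j$ is the slope of the strictly convex function $-\log(1-t)$ between $t_j$ and $t_{j+1}$. Hence the $\theta_j$ increase, and
$$F_{j+1}(\theta)-F_j(\theta)=(t_{j+1}-t_j)(\theta-\theta_j).$$
Since $\theta_{J-1}\le\theta^*\le\theta_J$, we obtain $\max_jF_j(\theta^*)=F_J(\theta^*)$.

Next,
$$F_j'(\theta)=t_j-\frac{Me^{-\theta}}{\kappa+Me^{-\theta}}.$$
So $F_j$ decreases up to $\log(M/j)$ and increases afterwards, with the convention $\log(M/0)=\infty$. There are two cases.

- If $\theta^*=\log(M/J)$, then $F_J(\theta)\ge F_J(\theta^*)$ for every $\theta$.
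- Otherwise, the minimality of $J$ gives $\log(M/J)<\theta^*=\theta_{J-1}<\log(M/(J-1))$. For $\theta\ge\theta^*$ we have $F_J(\theta)\ge F_J(\theta^*)$. For $\theta\le\theta^*$ we have $F_{J-1}(\theta)\ge F_{J-1}(\theta^*)=F_J(\theta^*)$.

In both cases $\theta^*$ minimizes $\max_jF_j$, which proves (2).

**Closed form.** Apply Theorem 6 with head weights $\kappa\alpha$, tail intervals $[0,1]$ and $\gamma=0$. Then $\Delta=1$ and $|a|=\kappa$. Equations (4) and (1) give $\Lambda=w$, with maximizing tail weights $e^{-1-w}$. This proves (3) and the guarantee for $q^{1+w}$.

If $j=\kappa w$ is an integer, then (1) gives $j<M$ and $\log(M/j)=1+w$. Hence $R_K^*\ge\min_\theta F_j(\theta)=t_j\log(M/j)=w$. ∎

### A.3 Proof of Theorem 8

All compatible teachers answer every query in the same way. The law of the attacker's output $Q$ therefore does not depend on the teacher. By convexity, $\mathbb E\operatorname{KL}(P\|Q)\ge\operatorname{KL}(P\|\mathbb EQ)$. Conversely, an attacker who reads every prefix can output any law determined by the responses. Thus $R^{\rm seq}=\inf_Q\sup_P\operatorname{KL}(P\|Q)$, and we may take $Q$ to have full support.

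Let $q_h$ be the conditionals of $Q$, and let $G_h$ be the worst-case divergence between the continuation laws after $h$. The teacher's choices in different subtrees are unrelated, so the chain rule gives
$$G_h=\max_{p\in\bar{\mathcal S}_h}\Big\{\operatorname{KL}(p\|q_h)+\sum_vp_vG_{hv}\Big\}.\tag{6}$$
Backward induction shows that $G_h\ge R_h$, with equality when every $q_h$ is a minimizer in the definition of $R_h$. Minimizers exist by lower semicontinuity and compactness. Hence $R^{\rm seq}=R_\varnothing$.

For the stated estimator, apply Theorem 6 and (4) with $\gamma_v=\Lambda_{hv}$. Induction in (6) gives $G_h\le\Lambda_h$.

The one-step value $R(\gamma)$ is monotone in $\gamma$, and adding a constant to all costs adds that constant to the value. So if $R_{hv}\ge\Lambda_{hv}-\varepsilon$ for all $v$, Theorem 6 gives $R_h\ge\Lambda_h-\varepsilon-1/(8\kappa_h^2)$. Induction proves the lower bound.

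Finally, suppose $\kappa_h$ depends only on length. The value (2) depends only on $\kappa$ and $M$. By induction the costs $R_{hv}$ are constant in $v$, so each level adds exactly its value of (2). ∎

### A.4 Proof of Theorem 9: Upper Bounds

Let $(n_i)$ minimize (5). We round it by systematic sampling. Draw $\zeta$ uniformly from $[0,1)$ and make
$$n_i'=\lfloor\zeta+n_1+\dots+n_i\rfloor-\lfloor\zeta+n_1+\dots+n_{i-1}\rfloor$$
calls to prompt $i$. Then $\sum_in_i'=n$, $n_i'\in\{\lfloor n_i\rfloor,\lceil n_i\rceil\}$ and $\mathbb En_i'=n_i$.

Fix a prompt and drop its index. Write $\nu=n_i$, $N=\kappa+\nu$, $w=\omega(N)$ and $\ell=1+w$. It suffices to give one estimator with risk at most $w+2/w$ and another with risk at most $4w$.

**Risk at most $w+2/w$.** Let $X_u$ be the number of times tail token $u$ is sampled. Give head token $v$ the weight $N\alpha_v$, give tail token $u$ the weight $\max\{X_u,e^{-\ell}\}$, and normalize to obtain $q$.

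By (1), the total weight $Z$ satisfies $\mathbb EZ\le N+Nw+\nu\le N(\ell+1)$. Let $p_0$ be the teacher's head mass. Jensen's inequality gives
$$\mathbb E\operatorname{KL}(p\|q)\le\log\frac{\ell+1}\ell+p_0\log(\ell p_0)+\sum_{u\notin A:\,p_u>0}p_u\eta_u,\tag{7}$$
where
$$\eta_u=\mathbb E\log\frac{\ell Np_u}{\max\{X_u,e^{-\ell}\}}.$$

Fix $u$ with $p_u>0$. Put $X=X_u$, $\pi=\Pr(X\ge1)$ and $\lambda=\mathbb EX=\nu p_u$. We claim that
$$\mathbb E\frac{Np_u}{\max\{X,1\}}\le(p_0+\pi)(1+\pi).\tag{8}$$
For $\nu=0$ this is the cap $\kappa p_u\le p_0$. For $\nu>0$, the count $X$ is a sum of independent Bernoulli variables $\xi_k$. There are $\lfloor\nu\rfloor$ of mean $p_u$ and one of mean $(\nu-\lfloor\nu\rfloor)p_u$. Hence
$$\pi=\sum_k\mathbb E\frac{\xi_k}{1+X-\xi_k}=\sum_k\mathbb E\xi_k\;\mathbb E\frac1{1+X-\xi_k}\ge\lambda\,\mathbb E\frac1{1+X}.$$
Since $1/\max\{X,1\}\le2/(1+X)-\mathbf 1\{X=0\}$ and $\lambda\ge\pi$,
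$$\frac\lambda\pi\,\mathbb E\frac1{\max\{X,1\}}\le2-(1-\pi)=1+\pi.$$
Also $Np_u\le p_0+\lambda\le(p_0+\pi)\lambda/\pi$. Together these prove (8).

Now apply Jensen's inequality, (8) and $\log r\le r-1$:
$$\begin{aligned}\eta_u&\le\ell(1-\pi)+\log\big(\ell(p_0+\pi)\big)+\pi\\&=\ell-w\pi+\log(\ell/w)+\log\big(w(p_0+\pi)\big)\\&\le w+wp_0+\log(\ell/w).\end{aligned}$$
Similarly, $\log(\ell p_0)\le wp_0+\log(\ell/w)$. Substituting both bounds in (7),
$$\mathbb E\operatorname{KL}(p\|q)\le\log\frac{\ell+1}{w}+wp_0+(1-p_0)w=w+\log\Big(1+\frac2w\Big)\le w+\frac2w.$$

**Risk at most $4w$.** If we ignore the samples, Theorem 4 gives risk at most $\omega(\kappa)\le\log(1+M/(e\kappa))$.

Alternatively, we can use a classical bound. On $d$ symbols with $k$ independent samples, the add-one estimator has expected KL loss at most $\log(1+(d-1)/(k+1))$ (see Mourtada, 2026, eq. (5)). This holds for every $k\ge0$, by Jensen's inequality and $\mathbb E[r/(1+\operatorname{Bin}(k,r))]\le1/(k+1)$. Merge the head into one symbol, apply this estimator, and split the estimated head mass according to $\alpha$. Since $n_i'+1\ge\nu$, the risk is at most $\log(1+M/\nu)$.

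We have $N\le(1+1/e)\max\{e\kappa,\nu\}$. By (1), the better of these two guarantees is at most
$$\log\big(1+(e+1)we^w\big)\le\log(1+4we^w)\le4w.$$
The last step follows by comparing the power series of $1+4we^w$ and $e^{4w}$. ∎

### A.5 Proof of Theorem 9: Lower Bounds

**A family of priors.** At each prompt, choose an integer $1\le j\le M$ and a number $0<c\le1/(\kappa+j)$, both of which may depend on the prompt. Independently across prompts, draw a uniformly random $j$-subset $S$ of the tail. Give each token of $S$ probability $c$, and give the head the probabilities $(1-jc)\alpha$. This teacher is compatible because $\kappa c\le1-jc$.

Fix an attacker. At a given prompt, let $B$ be its expected loss and $\bar n$ its expected number of calls, both under this prior. We claim that
$$B\ge jc\,(1-c\bar n)\log(M/j).\tag{9}$$

Condition on the attacker's randomness and on the whole transcript, and suppose $D$ distinct tail tokens were seen at this prompt. The likelihood is the same for all $j$-sets containing those tokens, so $S$ is uniform among these sets. Revealing the logits of sampled tokens changes nothing, since their values are determined by the response, $j$ and $c$.

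The posterior mean minimizes the posterior expected KL loss. Its loss is
$$c(j-D)\log\frac{M-D}{j-D}\ge c(j-D)\log\frac Mj,$$
where the left side is zero if $D=j$. Each call to this prompt returns a tail token with conditional probability $jc$, so $\mathbb ED\le jc\bar n$. This proves (9).

**Tangents.** Let $(n_i)$ minimize (5), and put $N_i=\kappa_i+n_i$. Differentiating (1) gives
$$\sigma_i:=-\omega'(N_i)=\frac{w_i}{(1+w_i)N_i}.$$
Define
$$L_i=w_i-\sigma_i(\bar n_i-n_i)=w_i+\frac{w_i}{1+w_i}-\sigma_i(\kappa_i+\bar n_i).$$
For any prior and attacker, $(\bar n_i)$ is feasible in (5). First-order optimality gives $\sum_i\mu_i\sigma_i(\bar n_i-n_i)\le0$, and therefore
$$\sum_i\mu_iL_i\ge\Phi_n.\tag{10}$$
We now choose the prior in two ways. Prompt indices are dropped, and we use $N\ge1$ throughout.

**Additive bound.** Take $j=\lceil N(1+w)^2/w\rceil$. By (1), $\log(M/j)\le1+w$, so $\log(M/j)/j\le\sigma$. Using $\log\lceil r\rceil\le\log r+1/r$, we also have
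$$\log\frac Mj\ge1+w-2\log\Big(1+\frac1w\Big)-\frac{w}{N(1+w)^2}\ge w+\frac w{1+w}-\frac2w.\tag{11}$$

If $j\le M$, take $c=1/(\kappa+j)$. Then
$$jc(1-c\bar n)=(1-c\kappa)(1-c\bar n)\ge1-\frac{\kappa+\bar n}{j}.$$
By (9) and (11),
$$B\ge\log(M/j)-\sigma(\kappa+\bar n)\ge L-2/w.$$
If $j>M$, use any admissible prior at this prompt. Then (11) gives $L-2/w<0\le B$.

In either case $L\le2w$ and $B\ge0$, so $B\ge L-\min\{2w,2/w\}$. Summing with weights $\mu_i$ and applying (10) proves the additive lower bound.

**Multiplicative bound.** Take $j=\lceil Nw\rceil$ and $c=1/((2+w)N)$. We have $\kappa+j\le(2+w)N$. By (1), $Nw<M/e$, so $j\le\lceil M/e\rceil\le2M/3$ for $M\ge2$. The choice is therefore admissible.

The function $r\log(M/r)$ increases on $(0,M/e]$ to its maximum value $M/e$. On $[M/e,2M/3]$ it is at least $\frac23M\log\frac32>\frac23\cdot\frac Me$. Whichever of these intervals contains $j$,
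$$j\log\frac Mj\ge\frac23Nw\log\frac M{Nw}=\frac23Nw(1+w).$$
By (9), the inequality $B\ge0$ and the definition of $L$,
$$B\ge\frac23\cdot\frac{w(1+w)}{2+w}\,(1-c\bar n)_+,\qquad L\le\frac{w(2+w)}{1+w}\,(1-c\bar n).$$
Since $(1+w)/(2+w)\ge1/2$, we get $B\ge L/6$. Summing with weights $\mu_i$ and applying (10) gives $R_n^{\rm gen}\ge\Phi_n/6$. ∎
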